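# Locality is learnt all at once in convolutional teacher-student scenarios with shuffled pixels

Claude

*Autonomous unpublished manuscript*

## Abstract

In the teacher-student model of Favero, Cagnetta and Wyart, local and convolutional kernels learn from $P$ noiseless examples with error $P^{-\beta}$, where $\beta$ does not depend on the number $d$ of pixels. These students are told which pixels are neighbours. We ask what that information is worth, by shuffling the pixels with a hidden permutation and computing the best possible learning curve. We prove that it jumps at $P_c=2d/\beta$ for convolutional teachers, and at $P_c=(2/\beta)\,d\log d/\log\log d$ for local teachers. Below $P_c$, no algorithm learns a nonvanishing part of the interactions between pixels. Above $P_c$, the optimal error is $1+o(1)$ times that of the kernel which knows the geometry. A simple rule finds almost all the patches from the same threshold on: choose the arrangement of pixels whose ridgeless interpolant has the smallest norm.

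## 1 Introduction

A standard way to test whether a model uses the geometry of images is to shuffle their pixels with a fixed permutation. The task is as compositional as before, but a student must now discover which pixels belong together. How many examples does this take, and does the student ever catch up with one that was given the answer?

The framework of Favero, Cagnetta and Wyart [1] makes the question quantitative. Up to normalisation, their targets are

$$
f^{LC}(x)=\frac1{\sqrt d}\sum_i g_i(\boldsymbol x_i),\qquad f^{CN}(x)=\frac1{\sqrt d}\sum_i g(\boldsymbol x_i),\tag{1}
$$

where $\boldsymbol x_i$ is a patch of $t$ neighbouring pixels and $g,g_i$ are Gaussian fields with smoothness exponent $\alpha$. For a student with the right patches, they predict the learning curve exponent $\beta=\alpha/t$.

We show that the same exponent gives the cost of finding the patches. The labels are exact, but the part of the teacher that is too fine to be resolved acts as noise. Each label therefore carries about $\frac12\log(1/\epsilon)$ nats of information on the geometry, where $\epsilon$ is the error of the student of [1]. The geometry is found when these contributions add up to $\log d!$, and essentially none of it is found earlier.

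### 1.1 Our contributions

We treat sequences and images with overlapping patches, for every $\alpha>0$.

- We locate the transition of the optimal learning curve, with its leading constant, for both teachers in (1). Below it, the error is the total variance of the terms involving more than one pixel (Theorem 4.1).
- Above the transition, shuffling changes neither the exponent nor the prefactor of the learning curve (Theorem 4.1).
- Minimum-norm interpolation, optimised over the arrangement of the pixels, finds almost all patches at the optimal threshold (Theorem 5.1).
- The same curve is the best achievable on the *unshuffled* task by any algorithm that treats the input coordinates symmetrically.

### 1.2 Related work

Learning with convolutional kernels of known geometry is analysed in [1, 2, 3], and the effects of locality and weight sharing on online gradient descent in [4]. The closest work on the value of the geometry is that of Li, Zhang and Arora [5]. They give a convolutional task on which permutation-equivariant algorithms need $\Omega(d)$ examples, while a convolutional network needs $O(1)$. Further separations are proved in [6, 7]. These results concern orders of magnitude. Experimentally, local structure has been learnt from labels [8] and from correlations between pixels [9]. Our pixels are independent, so only the labels are informative.

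All-or-nothing transitions are known for sparse linear regression [10], noiseless discrete channels [11] and planted subgraphs [12]; see also [13] for graphs hidden among noisy edge weights. The interpretation of the threshold as entropy divided by channel capacity comes from this literature. In [10] the capacity is set by external noise, and without noise a single example suffices. Here there is no external noise, and the capacity is set by an unknown function that is being learnt at the same time. For additive models with unknown interactions, there are minimax rates with noisy labels [14] and recovery guarantees with designed queries [15]. We know of no earlier sharp threshold for such a model with random noiseless examples.

Our proofs borrow the planting argument of [16], used for all-or-nothing transitions in [12], and the entropy bound of [17]. They also use the box inequality [18] to prove anti-concentration, in the spirit of the decoupling argument of [19].

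## 2 Setup

**Patches and layouts.** The sites form the periodic lattice $\Gamma=\mathbb Z_L^D$, with $d=L^D$. Fix $\ell\ge2$, assume $L>4\ell$, and set
$$B_i=i+\{0,\dots,\ell-1\}^D,\qquad t=\ell^D.$$
A bijection $\pi:\Gamma\to\{1,\dots,d\}$ assigns a pixel to each site. Its *patches* are the sets $\pi(B_i)$. Its *layout* is the set of pairs of pixels that share a patch, which is a graph of degree less than $t^2$.

The patches are the maximal cliques of the layout, and lattice neighbours are the pairs that share the most patches. A layout therefore determines $\pi$ up to translations, reflections and permutations of the axes. The set $\mathcal R$ of layouts satisfies
$$\log|\mathcal R|=(1+o(1))\,d\log d .$$
We fix one bijection for each $S\in\mathcal R$. With $\mathbb T=\mathbb R/\mathbb Z$, let $x_{S,i}\in\mathbb T^t$ be the corresponding $i$-th patch of $x\in\mathbb T^d$. For a tuple $h=(h_i)_{i\in\Gamma}$ of real functions on $\mathbb T^t$, put
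$$
f_{S,h}(x)=\frac1{\sqrt d}\sum_i h_i(x_{S,i}),\qquad \|h\|_*^2=\frac1d\sum_i\|h_i\|_\infty^2 .
$$

**Teachers.** Each $g_i$ is a centred Gaussian field on $\mathbb T^t$ with covariance
$$
\mathcal C(u-v)=\sum_{k\in\mathbb Z^t\setminus\{0\}}\lambda_ke^{2\pi \mathrm i k\cdot(u-v)},\qquad \lambda_k\asymp|k|^{-t-\alpha},
$$
where $\lambda_k$ depends only on $|k|$. The periodised Laplacian kernel without its constant mode is an example, with $\alpha=1$. We write $\beta=\alpha/t$.

For the convolutional teacher all $g_i$ coincide, and we set $m=1$. For the local teacher they are independent, and we set $m=d$. Thus $n=P/m$ is the number of examples per independent field.

The target is $f^*=f_{R,g}$, with $R$ uniform in $\mathcal R$ and independent of $g$. Since $\mathcal C$ is invariant under permutations of its coordinates, this is equivalent to shuffling the pixels in (1) uniformly. Given $R$, the covariance $K_R$ of $f^*$ is the overlapping-patch kernel of [1], with the constant mode removed and the variance normalised to order one.

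**Students.** The data $\mathcal D_P$ are $P$ independent uniform inputs $x^\mu\in\mathbb T^d$ and their labels $y^\mu=f^*(x^\mu)$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb T^d)$, and $\|F\|_P^2=P^{-1}\sum_\mu F(x^\mu)^2$. The optimal errors with known and shuffled geometry are
$$
\epsilon_{\rm kn}(P)=\mathbb E\big\|f^*-\mathbb E[f^*\mid\mathcal D_P,R]\big\|^2,\qquad
\epsilon_{\rm sh}(P)=\mathbb E\big\|f^*-\mathbb E[f^*\mid\mathcal D_P]\big\|^2 .
$$
The first is the error of ridgeless regression with kernel $K_R$.

The second has another meaning, by the reduction used in [5]. Call an algorithm *permutation-equivariant* if permuting the coordinates of all inputs leaves its predictions unchanged in law. Fully-connected networks with i.i.d. initialisation, trained by SGD or Adam, are examples. Such an algorithm has the same error for every layout, so its error is at least $\epsilon_{\rm sh}$. The posterior mean is itself equivariant. Hence $\epsilon_{\rm sh}$ is the optimal equivariant learning curve on unshuffled data.

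**Conventions.** Define
$$
P_c=\frac{2d}\beta\quad\text{(convolutional)},\qquad P_c=\frac2\beta\,\frac{d\log d}{\log\log d}\quad\text{(local)}.\tag{2}
$$
We let $d\to\infty$ with $\ell,D,\mathcal C$ fixed. Constants $c,C>0$ may depend on any fixed parameter, but not on $d$ or $P$. We always have $P\ge cP_c$, so $n\to\infty$ and
$$
d\le CP,\qquad d\log d\le CP\log n,\qquad \log d\le Cn\log n.\tag{3}
$$
If $P=\lfloor\tau P_c\rfloor$ with $\tau$ fixed, then also
$$
n\le Cd,\qquad \tfrac\beta2P\log n=(\tau+o(1))\,d\log d.\tag{4}
$$
An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $C_An^{-A}$ for every $A$.

## 3 Kernels for right and wrong layouts

### 3.1 Mercer's decomposition and the right layout

The decomposition in the next lemma is that of [1, Appendix C]. We add an estimate on the diagonal.

**Lemma 3.1.** *The eigenfunctions $\Phi_\rho$ of $K_R$ with nonzero eigenvalue are the plane waves whose frequency $w\ne0$ is supported in a patch (local case), or their normalised sums over translations (convolutional case). The eigenvalues are $\asymp|w|^{-t-\alpha}/m$. There are $N_q\asymp mq^t$ eigenfunctions with $|w|_\infty\le q$, and the kernel $W_q(x,x')=\sum\Phi_\rho(x)\overline{\Phi_\rho(x')}$ formed from them satisfies*
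$$\mathbb E\,\big(W_q(x,x)-N_q\big)^2\le CN_q .$$

Let $\mathbb K_S$ be the Gram matrix of $K_S$ on the training inputs.

**Lemma 3.2.**

*(a) We have $cn^{-\beta}\le\epsilon_{\rm kn}(P)\le n^{-\beta+o(1)}$. For $Q\le P$, we have $\epsilon_{\rm kn}(Q)-\epsilon_{\rm kn}(P)\le C(P-Q)/m$.*

*(b) Every $\mathbb K_S$ is almost surely invertible. For each $\delta>0$, $\det\mathbb K_R\ge n^{-(\beta+2\delta)P}$ with probability tending to one.*

Part (b) limits the likelihood of the right layout, as label noise of variance $n^{-\beta}$ would. Both lemmas are proved in Appendix B.

### 3.2 Wrong layouts

Fix $0<\delta<\min(1/8,\beta)$ and let
$$r=n^{-(1-2\delta)\beta/2}.$$
A pair $(S,h)$ *fits* if $\|f^*-f_{S,h}\|_P\le r$. This can be checked from the data. A layout $S$ is *far* if at least $dn^{-\delta}$ patches of $R$ are not patches of $S$, and *near* otherwise.

**Proposition 3.3.** *Let $P=\lfloor\tau P_c\rfloor$. There is an event $\mathcal G$, depending only on $g$ and holding w.o.p., with the following property. Condition on $R$ and on $g\in\mathcal G$. For every far $S$ and every fixed set $\Theta$ of at most $e^{2P}$ tuples of measurable functions,*
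$$
\mathbb P\big((S,h)\text{ fits for some }h\in\Theta\big)\le n^{-(\beta/2-(\beta+2)\delta)P}.
$$

The proof is in Appendix C. The competitors $h$ need no regularity. The precision $r$ can also be much finer than $d^{-1/2}$, the resolution of the Berry–Esseen theorem.

## 4 Asymptotic learning curves with shuffled pixels

Let $\epsilon_{\rm int}>0$ be the sum of $\lambda_k$ over all $k$ with at least two nonzero entries. This is the error that remains when all one-pixel terms of the target are known and the rest is predicted by zero.

**Theorem 4.1.** *For either teacher, let $P_c$ be given by (2), and fix $\tau>0$.*

*(i) If $\tau<1$, then*
$$\epsilon_{\rm sh}(\lfloor\tau P_c\rfloor)\longrightarrow\epsilon_{\rm int}.$$

*(ii) If $\tau>1$, then for every $A$ and all $P\ge\tau P_c$,*
$$0\le\epsilon_{\rm sh}(P)-\epsilon_{\rm kn}(P)\le C_An^{-A}.$$
*In particular, uniformly in $P\ge\tau P_c$,*
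$$\epsilon_{\rm sh}(P)=(1+o(1))\,\epsilon_{\rm kn}(P)=n^{-\beta+o(1)}.$$
*For the convolutional teacher, $R$ can be recovered exactly w.o.p.*

For a Laplacian convolutional teacher, the transition is at $6d$ examples for filters of three pixels, and at $18d$ for $3\times3$ filters. If $\beta>2$, the whole image can be unshuffled from fewer labels than it has pixels.

The theorem also changes the value of weight sharing. With known geometry, the local teacher requires about $d$ times more examples than the convolutional one. With hidden geometry, their thresholds differ only by a factor $\log d/\log\log d$.

The proof is in Appendix D; here is the idea. By Proposition 3.3, a far layout fits with probability at most about $n^{-\beta P/2}$. By (4), this beats the number of layouts when $\tau>1$. Any surviving fit is then accurate, and its residual is small enough for the remaining mistakes to be corrected one pair of pixels at a time.

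When $\tau<1$, the likelihood of a near layout, at most about $n^{\beta P/2}$, cannot compensate for its prior probability. For a far layout, this likelihood is cancelled by the probability of fitting. A layout that is partly right therefore gains nothing on the scale $d\log d$, while it pays a prior cost on that scale. This rules out an intermediate phase.

## 5 Finding the layout by ridgeless regression

The ridgeless interpolant with kernel $K_S$ has squared RKHS norm $y^\top\mathbb K_S^{-1}y$. Minimising this norm over the layout as well gives
$$\widehat S\in\operatorname*{argmin}_{S\in\mathcal R}\;y^\top\mathbb K_S^{-1}y .$$

**Theorem 5.1.** *Let $P=\lfloor\tau P_c\rfloor$. If $\tau>1$, then with probability tending to one all but $o(d)$ patches of $R$ are patches of $\widehat S$. If $\tau<1$, every estimator $\widetilde S$ with values in $\mathcal R$ satisfies $\mathbb E|\widetilde S\cap R|=o(d)$.*

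The proof is in Appendix E.

## 6 Conclusions and future work

For the teachers of [1], knowing the geometry matters up to a sharp sample size, and has no effect on the leading error afterwards. The exponent $\beta$, which describes the slope of one learning curve, fixes the position of the jump in the other.

Our estimators search over all layouts. The pair test of Appendix D.2 runs in polynomial time when used alone, but its guarantee then requires $P\gg d\log d$. We do not know whether an efficient algorithm can reach $P_c$. We also leave open the width of the transition, students with the wrong filter size, and hidden rotations in place of hidden permutations.

# Supplementary Material

## A Concentration and approximation

Write $g_{>q}$ for the part of $g$ with frequencies $|k|_\infty>q$.

**Lemma A.1.**

*(a) If every $h_i$ has mean zero, then $\mathbb E_xf_{S,h}^4\le C\|h\|_*^4$, and for $u\ge1$,*
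$$\mathbb P\big(\|f_{S,h}\|_P^2>Cu\|h\|_*^2\big)\le e^{-uP}.$$

*(b) Each moment of $\|g\|_*$ is bounded uniformly in $d$. For $0<a<\alpha$ and $p\ge2$, $\mathbb E\|g_{>q}\|_*^p\le Cq^{-pa/2}$. The same holds for the supremum norm of a single field.*

*Proof.* (a) Changing one pixel changes $f_{S,h}$ by at most $2d^{-1/2}\sum\|h_i\|_\infty$, where the sum is over the $t$ patches containing it. The squares of these bounds sum to at most $4t^2\|h\|_*^2$. The bounded differences inequality gives $\mathbb E_x\exp\big(f_{S,h}^2/(C\|h\|_*^2)\big)\le2$. This bounds the fourth moment, and the exponential Markov inequality gives the second claim.

(b) The part of a field with $2^j\le|k|_\infty<2^{j+1}$, or any symmetric subset of these frequencies, has pointwise variance at most $C2^{-j\alpha}$. Nikolskii's inequality for trigonometric polynomials bounds its supremum by $C2^{jt/p}$ times its $L^p$ norm. The $p$-th moment of this supremum is therefore at most $C2^{-jp(\alpha/2-t/p)}$. Take $p$ large and sum over $j$ by Minkowski's inequality. Jensen's inequality gives the smaller moments and the statements for $\|\cdot\|_*$. ∎

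**Lemma A.2.**

*(a) There is a deterministic set $\Theta_*$ of at most $\exp(Pn^{-\delta/2})$ mean-zero tuples, all with $\|h\|_*\le n^{\delta/16}$, such that w.o.p. $(R,h)$ fits for some $h\in\Theta_*$.*

*(b) There are at most $\exp(Pn^{-\delta/2})$ near layouts.*

*Proof.* (a) Let $q=\lceil n^{(1-\delta)/t}\rceil$. Consider tuples of real mean-zero trigonometric polynomials with frequencies $|k|_\infty\le q$, whose coefficients have real and imaginary parts in $n^{-\beta-1}\mathbb Z\cap[-n,n]$. In the convolutional case, require all entries of the tuple to coincide. Let $\Theta_*$ consist of those with $\|h\|_*\le n^{\delta/16}$. Then
$$\log|\Theta_*|\le Cmq^t\log n\le Pn^{-\delta/2}.$$

Obtain $h$ by truncating $g$ and rounding towards zero. A coefficient is out of range with probability at most $Cmq^te^{-cn^2}$, which is negligible by (3). Rounding costs $O(n^{-\beta})$ in $\|\cdot\|_*$. For $a$ close to $\alpha$, $q^{-a/2}$ is smaller than $r$ by a power of $n$. By Lemma A.1(b), w.o.p. $h\in\Theta_*$ and $\|g-h\|_*\le r/\log n$. Now apply Lemma A.1(a) to $g-h$ with $u=1$.

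(b) A layout is determined by its patches, and a near layout is obtained by replacing fewer than $dn^{-\delta}$ patches of $R$. There are at most $\exp(Cn^{-\delta}d\log d)$ ways to do this. Use (3). ∎

## B Proofs of Lemmas 3.1 and 3.2

**Proof of Lemma 3.1.** Identify pixels with sites, and write $e_w(x)=e^{2\pi\mathrm i w\cdot x}$. Let $w\ne0$ be supported in exactly $\nu(w)\ge1$ patches. Then $\nu(w)\le t$. Write $\lambda_w$ for the value of $\lambda_k$ at $|k|=|w|$. Since $L>4\ell$, no nonempty subset of a patch is invariant under a nonzero translation. The $d$ translates $T_iw$ are therefore distinct.

In the local case, expanding $\mathcal C$ gives the eigenfunctions $e_w$, with eigenvalues $\nu(w)\lambda_w/d$. In the convolutional case, it gives one eigenfunction $d^{-1/2}\sum_ie_{T_iw}$ per orbit, with eigenvalue $\nu(w)\lambda_w$. There are $\asymp dq^t$ such frequencies with $|w|_\infty\le q$, so $N_q\asymp mq^t$.

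In the local case $W_q(x,x)=N_q$. In the convolutional case, choose orbit representatives supported in $B_0$. Then
$$W_q(x,x)-N_q=\frac1d\sum_w\sum_{i\ne j}e_{T_iw-T_jw}(x).$$
For $i\ne j$, the map $T_i-T_j$ is injective on vectors supported in $B_0$. Thus $v=T_iw-T_jw$ is nonzero, and it determines $w$ once $i,j$ are given. The support of $v$ has at most $2t$ sites, and both $i$ and $j$ lie within distance $2\ell$ of it in the maximum norm. Each $v$ therefore occurs a bounded number of times. Parseval's identity bounds the second moment by $Cd^{-2}\cdot N_qd^2$. ∎

**Proof of Lemma 3.2.** (a) Conditioning a Gaussian field on $j$ observations subtracts from its covariance a positive operator of rank at most $j$, dominated by that covariance. The trace thus decreases by at most the sum of the top $j$ eigenvalues. All eigenvalues are at most $C/m$, which proves the increment bound. The eigenvalues of $K_R$ after the first $P$ sum to at least $cn^{-\beta}$, which proves the lower bound, as in [20].

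For the upper bound we estimate residuals repeatedly, as in [21]. Fix a small $\delta$, let $q=\lceil n^{(1-\delta)/t}\rceil$, and abbreviate $W=W_q(x,x)$. A real function $v$ in the span of the $N_q$ eigenfunctions satisfies $v(x)^2\le W\|v\|^2$. By Lemma 3.1,
$$
\mathbb E_x[v^2W]\le\big(2N_q+\mathbb E[W^2\mathbf 1_{W>2N_q}]\big)\|v\|^2\le CN_q\|v\|^2 .
$$
Cauchy–Schwarz and Lemma A.1 also give $\mathbb E[(f^*_{>q})^2W]\le CN_qq^{-a}$, where $f^*_{>q}=f_{R,g_{>q}}$.

Split the data into $J=\lceil\beta/\delta\rceil$ batches of size $\lfloor P/J\rfloor$. Start from $f_0=0$, and obtain $f_{j+1}$ by adding to $f_j$ the average of $(y^\mu-f_j(x^\mu))W_q(\cdot,x^\mu)$ over the next batch. The conditional mean of $f_{j+1}$ is $f^*-f^*_{>q}$. Hence $E_j=\mathbb E\|f^*-f^*_{>q}-f_j\|^2$ satisfies
$$E_{j+1}\le\frac{CN_q}P\,(E_j+q^{-a})\le Cn^{-\delta}(E_j+q^{-a}).$$
It follows that $\epsilon_{\rm kn}(P)\le C(n^{-\beta}+q^{-a})$. Let $\delta\to0$ and $a\to\alpha$.

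(b) Let $\mathbb W_q$ be the Gram matrix of $W_q$. Its off-diagonal entries have second moment $N_q$. Lemma 3.1 gives
$$
\mathbb K_R\succeq cq^{-\alpha}\,\mathbb W_q/N_q,\qquad \mathbb E\|\mathbb W_q/N_q-I\|_F^2\le CP^2/N_q\le CPnq^{-t}.
$$
The expected number of eigenvalues of $\mathbb K_R$ below $cq^{-\alpha}/2$ is therefore at most $CPnq^{-t}$. Choosing $q$ accordingly, the expected number below $un^{-\beta}$ is at most $CPu^{1/\beta}$ for $0<u\le1$. Letting $u\to0$ proves invertibility, and the argument applies to every layout. Integrating against $du/u$ gives, for the eigenvalues $\kappa_j$ of $\mathbb K_R$,
$$\mathbb E\sum_j\log_+(n^{-\beta}/\kappa_j)\le CP .$$
By Markov's inequality, the determinant bound fails with probability $O(1/\log n)$. ∎

## C Proof of Proposition 3.3

For a function $\varphi$ on $\mathbb T^t$ and $u,v\in\mathbb T^t$, define
$$
\square\varphi(u,v)=\sum_{U\subset\{1,\dots,t\}}(-1)^{|U|}\varphi(v_U,u_{U^c}),\qquad \chi_\varphi(\xi)=\mathbb E_{u,v}\cos\big(\xi\,\square\varphi(u,v)\big).
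$$
Suppose that $|b_j|\le1$ and that $b_j$ does not depend on $u_j$. Applying Cauchy–Schwarz once in each variable gives the box inequality [18]:
$$
\Big|\mathbb E_u\,e^{\mathrm i\xi\varphi(u)}\prod_{j=1}^tb_j(u)\Big|^{2^t}\le\chi_\varphi(\xi).\tag{5}
$$
Call $\varphi$ *regular* if $1-\chi_\varphi(\xi)\ge n^{-\delta}\min(\xi^2,1)$ for all $|\xi|\le n^\beta$.

**Step 1: each $g_i$ is regular w.o.p.** Put
$$\psi(\xi)=\|e^{\mathrm i\xi\square g_i}-1\|_{L^2(u,v)},$$
so that $\psi^2=2(1-\chi_{g_i})$. The function $\psi$ is even and subadditive, and it is Lipschitz with constant $2^t\|g_i\|_\infty$. We claim that for every integer $J$,
$$
\mathbb P(\psi(\xi)\le\eta)\le C_J\eta^J\qquad(\xi\ge1,\ \eta>0).\tag{6}
$$

Draw $J$ independent uniform pairs $(u^j,v^j)$, and let $Y_j=\square g_i(u^j,v^j)$. Given these points, $Y$ is a Gaussian vector. Almost surely the $2^tJ$ evaluation points are distinct. A nontrivial linear combination of the $Y_j$ is then the integral of $g_i$ against a nonzero measure of total mass zero. It has positive variance, because $\lambda_k>0$ for all $k\ne0$. So there are $c_J>0$ and a set $E$ of configurations, of probability at least $3/4$, on which $\operatorname{Cov}Y\succeq c_JI$.

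If $\psi(\xi)\le\eta$, Markov's inequality shows that with probability at least $1/2$ the configuration lies in $E$ and
$$\sum_j|e^{\mathrm i\xi Y_j}-1|^2\le4J\eta^2.$$
For a fixed configuration in $E$, this inequality has probability at most $C_J\eta^J$ over $g_i$. Indeed, $Y$ has an independent summand $\sqrt{c_J}\,Z$ with $Z$ standard Gaussian, and the density of $\xi\sqrt{c_J}\,Z_j$ modulo $2\pi$ is bounded uniformly in $\xi\ge1$. Fubini's theorem proves (6).

Apply (6) on a grid of mesh $n^{-2}$, and use that $\|g_i\|_\infty\le n$ w.o.p. We obtain w.o.p. that $\psi\ge4n^{-\delta/2}$ on $[1,n^\beta]$. For $0<\xi<1$, let $j=\lceil1/\xi\rceil$. Then $j\xi\in[1,2]$, so
$$\psi(\xi)\ge\psi(j\xi)/j\ge2\xi n^{-\delta/2}.$$
Hence $g_i$ is regular.

Let $\mathcal G$ be the event that $g_i$ is irregular for at most $dn^{-1/2}$ indices $i$. By Markov's inequality, $\mathcal G$ holds w.o.p. for both teachers.

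**Step 2: one example.** Fix $g\in\mathcal G$, a far layout $S$ and a tuple $h$, and let $F=f^*-f_{S,h}$. At least $dn^{-\delta}/2$ patches of $R$ carry a regular field and are not patches of $S$. Every pixel lies in $t$ patches of each layout. We can therefore select greedily a family $I$ of at least $cdn^{-\delta}$ of these patches, so that no patch of $R$ or $S$ meets two members of $I$.

Condition on the pixels outside the selected patches. Then $F$ is a constant plus a sum of independent terms, one for each $i\in I$. The $i$-th term is $d^{-1/2}g_i$ plus contributions from other patches of $R$ and $S$. Each of those is a different set of $t$ pixels, so it misses a pixel of patch $i$. Thus (5) applies, and for $|\omega|\le n^\beta$,
$$
|\mathbb E_xe^{\mathrm i\omega F}|\le\prod_{i\in I}\chi_{g_i}(\omega/\sqrt d)^{2^{-t}}\le\exp\big(-cn^{-2\delta}\min(\omega^2,d)\big).
$$
Esseen's inequality [22] states that
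$$\mathbb P_x(|F|\le u)\le Cu\int_{-1/u}^{1/u}|\mathbb E_xe^{\mathrm i\omega F}|\,d\omega.$$
Since $n\le Cd$, it gives for all $u\ge n^{-\beta}$
$$
\mathbb P_x(|F|\le u)\le Cu\big(n^\delta+n^\beta e^{-cdn^{-2\delta}}\big)\le Cn^\delta u.
$$

**Step 3: $P$ examples.** As $r\ge n^{-\beta}$,
$$\mathbb E_xe^{-F^2/r^2}\le\sum_{j\ge1}e^{-(j-1)^2}\,\mathbb P_x(|F|\le jr)\le Cn^\delta r.$$
By independence and Markov's inequality, $\mathbb P(\|F\|_P\le r)\le(eCn^\delta r)^P$. Finally, $n^\delta r=n^{-\beta/2+(\beta+1)\delta}$ and $e^3C\le n^\delta$ for large $d$. A union bound over $\Theta$ finishes the proof. ∎

## D Proof of Theorem 4.1

### D.1 Below the threshold

Let $\tau<1$ and $P=\lfloor\tau P_c\rfloor$. Draw $(R',f')$ from the posterior, independently of the truth given the data. Then $(R',f',\mathcal D_P)$ has the same law as $(R,f^*,\mathcal D_P)$. We first prove
$$
\mathbb E|R\cap R'|=o(d).\tag{7}
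$$
Fix $\eta>0$, and let $\mathcal A=\{S:|S\cap R|\ge\eta d\}$.

**Step 1: the prior mass of $\mathcal A$.** Order the sites. For a bijection $\sigma$, call a site $j$ *linked* if $\{\sigma(j),\sigma(j')\}\in R$ for some earlier site $j'$ sharing a patch with $j$. If the layout of $\sigma$ lies in $\mathcal A$, at least $\eta d/t^2$ sites are linked. There are at most $2^d$ choices for the set of linked sites. Given the earlier values of $\sigma$, a linked site has at most $t^4$ possible values. Therefore
$$
\frac{|\mathcal A|}{|\mathcal R|}\le\frac{2^dt^{4d}d^{\,d-\eta d/t^2}}{d!}=\exp\big(-(\eta/t^2+o(1))\,d\log d\big).\tag{8}
$$

**Step 2: the posterior mass of $\mathcal A$.** Let $p_S$ be the density of $N(0,\mathbb K_S)$, and let $\bar p=|\mathcal R|^{-1}\sum_Sp_S$. Given the inputs, $y$ has density $\bar p$. The posterior probability of $S$ is $p_S(y)/(|\mathcal R|\,\bar p(y))$.

We have $\mathbb E|y|^2\le CP$, and the ball $\{|y|^2\le Pn^\delta\}$ has volume at most $(2\pi en^\delta)^{P/2}$. Hence
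$$
\mathbb P\big(\bar p(y)<n^{-\delta P}\big)\le Cn^{-\delta}+(2\pi en^{-\delta})^{P/2}\to0 .
$$

Call $S$ *plausible* if $(S,h)$ fits for some $h\in\Theta_*$ and $\det\mathbb K_S\ge n^{-(\beta+2\delta)P}$. This property depends only on $S$ and the data. By Lemmas 3.2(b) and A.2, $R$ is plausible with probability tending to one, and so the same is true of $R'$. A plausible layout has $p_S(y)\le n^{(\beta/2+\delta)P}$. Consequently,
$$
\mathbb P(R'\in\mathcal A)\le o(1)+\frac{n^{(\beta/2+2\delta)P}}{|\mathcal R|}\;\mathbb E\Big[\mathbf 1_{\mathcal G}\,\#\{S\in\mathcal A:S\text{ is plausible}\}\Big].
$$
By Lemma A.2(b) and (4), near layouts contribute at most
$$\exp\big(\,[\tau(1+4\delta/\beta)-1+o(1)]\,d\log d\,\big).$$
By Proposition 3.3 and (8), far layouts contribute at most
$$
n^{(\beta+4)\delta P}\frac{|\mathcal A|}{|\mathcal R|}\le\exp\big(\,[2\tau\delta(\beta+4)/\beta-\eta/t^2+o(1)]\,d\log d\,\big).
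$$
Both bounds tend to zero if $\delta$ is small in terms of $\tau$ and $\eta$. Since $\eta$ is arbitrary and $|R\cap R'|\le t^2d$, this proves (7).

**Step 3: the error.** Split $f^*=f^*_{\rm one}+f^*_{\rm int}$, according to whether a frequency involves one pixel or several. This is an orthogonal decomposition that does not depend on $R$. We have $\mathbb E\|f^*_{\rm int}\|^2=\epsilon_{\rm int}$ and
$$\mathbb E\big\|\mathbb E[f^*_{\rm int}\mid\mathcal D_P]\big\|^2=\mathbb E\langle f^*_{\rm int},f'_{\rm int}\rangle .$$
A frequency $w$ contributing to this inner product has a pair from $R\cap R'$ in its support. Let $I$ be the set of patches of $R$ containing such a pair, so that $|I|\le t|R\cap R'|$. At most $t$ patches contribute to each Fourier coefficient $\widehat{f^*}(w)$. Summing over these $w$ gives
$$
\sum_w|\widehat{f^*}(w)|^2\le\frac td\sum_{i\in I}\|g_i\|_{L^2}^2\le t\sqrt{\frac{|I|}d}\,\Big(\frac1d\sum_i\|g_i\|_{L^2}^4\Big)^{1/2}.
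$$
By (7) and Cauchy–Schwarz, the expectation of the right side tends to zero. Since $\mathbb E\|f'\|^2\le C$, so does $\mathbb E\langle f^*_{\rm int},f'_{\rm int}\rangle$. The optimal error on $f^*_{\rm int}$ therefore tends to $\epsilon_{\rm int}$.

The one-pixel eigenfunctions do not depend on $R$. Estimate the coefficients of the $2mq$ of them with frequency at most $q$ by the empirical averages of $y\overline{\Phi_\rho(x)}$. Both factors have bounded fourth moments, so the error on $f^*_{\rm one}$ is at most $C(q/n+q^{-\alpha})$. It tends to zero for $q=\lceil\sqrt n\rceil$. This proves (i). ∎

### D.2 Above the threshold

**Step 1: a first predictor.** In this step only, take $P=\lfloor\tau_1P_c\rfloor$ with $\tau_1=(1+\tau)/2>1$. If $\delta$ is small, (4) gives
$$
|\mathcal R|\,n^{-(\beta/2-(\beta+2)\delta)P}\le e^{-cd\log d}.\tag{9}
$$
By Proposition 3.3, w.o.p. no far layout fits with a tuple from $\Theta_*$.

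Next, condition on $R$ and on $g$ with $\|g\|_*\le n^{\delta/16}$, which holds w.o.p. Let $S$ be near, let $h\in\Theta_*$, and put $F=f^*-f_{S,h}$. Lemma A.1 gives $\mathbb E_xF^4\le Cn^{\delta/4}$. The lower-tail inequality for nonnegative variables [23] reads
$$\mathbb P\big(\|F\|_P^2\le\tfrac12\|F\|^2\big)\le\exp\big(-P\|F\|^4/(8\,\mathbb E_xF^4)\big).$$
If $\|F\|^2\ge n^{-\delta/16}$, which exceeds $2r^2$, the pair therefore fits with probability at most $\exp(-cPn^{-3\delta/8})$. By Lemma A.2 there are at most $\exp(2Pn^{-\delta/2})$ such pairs, so w.o.p. none of them fits.

Let $\tilde f=f_{S,h}$ for any fitting pair in $\mathcal R\times\Theta_*$, and $\tilde f=0$ if there is none. By Lemma A.2(a), w.o.p. a fitting pair exists, and so
$$\|f^*-\tilde f\|^2\le n^{-\delta/16}.\tag{10}$$

**Step 2: testing pairs of pixels.** Now let $P\ge\tau P_c$ be arbitrary. Put $P_1=\lfloor\tau_1P_c\rfloor$ and $n_1=P_1/m$. We choose $\tilde f$ in one of two ways.

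- If $n\le n_1^3$, build $\tilde f$ from the first $P_1$ examples as in Step 1. Then (10) holds with $n_1$ in place of $n$, and $d\log(dn)/P\le C\log n$ by (3).
- If $n>n_1^3$, take $\tilde f=0$. Applying (3) to $P_1$ gives $d\log(dn)/P\le Cn_1\log n/n\le n^{-1/2}$, and $\|f^*\|^2\le n^{1/4}$ w.o.p.

With $\gamma=\delta/200$, in both cases w.o.p.
$$
\|f^*-\tilde f\|^2\,\frac{\log(dn)}P\le\frac{n^{-3\gamma}}d.\tag{11}
$$

Fix $A$, and an integer $J$ to be chosen below. For each pair of pixels and each $j\le J$, let $w$ be the frequency equal to $j$ on the pair and zero elsewhere. We have
$$\widehat{f^*}(w)=\widehat{\tilde f}(w)+\mathbb E_x\big[(f^*-\tilde f)\,\overline{e_w}\big].$$
Estimate the real and imaginary parts of the last term by median of means, using the next $P_2=\lfloor(P-P_1)/2\rfloor\ge cP$ examples. For a variable of variance at most $\varsigma^2$ and $1\le\log(1/p)\le cP_2$, this estimator has error at most $C\varsigma\sqrt{\log(1/p)/P_2}$ with probability $1-p$ [24]. By (11) and a union bound, with probability at least $1-n^{-A}/2$ all coefficients are estimated within
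$$\theta=n^{-\gamma}d^{-1/2}.$$

Let $\widehat R$ be the set of pairs for which some estimate exceeds $\theta$ in modulus. The coefficients of a pair outside $R$ vanish, so $\widehat R\subset R$ on this event. A pair in $R$ can be missed only if its $J$ coefficients all have modulus at most $2\theta$. These are independent complex Gaussians of variance at least $c_J/d$, so this has probability at most $C_Jn^{-2\gamma J}$.

Since $|R|\le t^2d\le Cmn$, we may take $J$ large and apply Markov's inequality. With probability at least $1-n^{-A}$,
$$
\widehat R\subset R,\qquad|R\setminus\widehat R|\le mn^{-A}.
$$
For $m=1$ this is exact recovery. In both cases, Fano's inequality and (3) give
$$
H(R\mid\mathcal D_{P_1+P_2})\le H_2(n^{-A})+n^{-A}\log|\mathcal R|+2mn^{-A}\log d\le mn^{2-A},
$$
where $H$ is Shannon entropy and $H_2$ is binary entropy. Since $A$ is arbitrary, for every $A$ and all large $d$,
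$$
H(R\mid\mathcal D_{P_1+P_2})\le mn^{-4A}.\tag{12}
$$

**Step 3: from entropy to error.** Let $M=\lfloor mn^{-2A}\rfloor$, so that $P-M\ge P_1+P_2$. Define the conditional mutual information
$$I_Q=I(R;y^{Q+1}\mid\mathcal D_Q,x^{Q+1})=H(R\mid\mathcal D_Q)-H(R\mid\mathcal D_{Q+1}).$$
By (12), the $M+1$ terms with $P-M\le Q\le P$ sum to at most $mn^{-4A}$. Fix such a $Q$ with $I_Q\le n^{-2A}$.

Let $\nu$ be the law of $y^{Q+1}$ given $(\mathcal D_Q,x^{Q+1})$, and let $\nu_R$ be its law when $R$ is given too. Their squared Hellinger distance $\Delta=\int(\sqrt{d\nu_R}-\sqrt{d\nu})^2$ is at most $2$ and at most $\mathrm{KL}(\nu_R\|\nu)$. Thus $\mathbb E\Delta^2\le2I_Q$. By orthogonality of conditional expectations and two applications of Cauchy–Schwarz,
$$
\epsilon_{\rm sh}(Q)-\epsilon_{\rm kn}(Q)=\mathbb E\Big(\int y\,d(\nu_R-\nu)\Big)^2\le2\,\mathbb E\Big[\Delta\int y^2\,d(\nu_R+\nu)\Big]\le C\sqrt{I_Q}.
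$$
The last step uses the bounded fourth moment of the labels. The optimal error is nonincreasing in the sample size, so Lemma 3.2(a) gives
$$
\epsilon_{\rm sh}(P)\le\epsilon_{\rm sh}(Q)\le\epsilon_{\rm kn}(P)+CM/m+Cn^{-A}\le\epsilon_{\rm kn}(P)+Cn^{-A}.
$$
Finally, $\epsilon_{\rm sh}\ge\epsilon_{\rm kn}$ because the latter conditions on more information. Together with Lemma 3.2(a), this proves (ii). ∎

## E Proof of Theorem 5.1

**The case $\tau<1$.** For a pair $e$ of pixels, let $p_e=\mathbb P(e\in R\mid\mathcal D_P)$. Then $\mathbb E\sum_ep_e^2=\mathbb E|R\cap R'|$. Since $|\widetilde S|\le t^2d$, Cauchy–Schwarz and (7) give
$$\mathbb E|\widetilde S\cap R|=\mathbb E\sum_{e\in\widetilde S}p_e\le\big(t^2d\;\mathbb E|R\cap R'|\big)^{1/2}=o(d).$$

**The case $\tau>1$.** Choose $\delta$ so that (9) holds for $P=\lfloor\tau P_c\rfloor$. The variable $y^\top\mathbb K_R^{-1}y$ has law $\chi^2_P$, so it is at most $2P$ with probability tending to one. It suffices to show that, with probability tending to one, every $S$ with $y^\top\mathbb K_S^{-1}y\le2P$ is near.

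Let $\mathcal U$ be the unit ball of the Cameron–Martin space of the tuple $g$. For such an $S$, the ridgeless interpolant is $f_{S,h}$ for some $h\in\sqrt{2P}\,\mathcal U$. We replace $h$ by an element of a fixed finite set.

**Step 1: nets.** For all large $v$, a single field satisfies
$$
\mathbb P\big(\|g_i\|_\infty\le v^{-(1-\delta)\beta/2}\big)\ge e^{-v}.\tag{13}
$$
To see this, cut the field at $q=\lceil v^{(1-\delta/2)/t}\rceil$. By Lemma A.1(b), the high frequencies contribute at most half the bound with probability at least $1/2$. Independently, all low coefficients have modulus at most $v^{-\beta-1}$ with probability at least $\exp(-Cq^t\log v)\ge2e^{-v}$. They then contribute $O(v^{-\beta})$.

The inequality of Kuelbs and Li [17] states that $\varrho\,\mathcal U$ has a $2\eta$-net for $\|\cdot\|_*$ with at most $e^{\varrho^2/2}/\mathbb P(\|g\|_*\le\eta)$ elements. Apply it with $\varrho^2=2^{j+1}P$, using (13) with $v=2^jn$ for each of the $m$ independent fields. After rescaling, we obtain for each $j\ge0$ an $\eta_j$-net $\Theta_j$ of $\sqrt{2P}\,\mathcal U$ with
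$$
\log|\Theta_j|\le2^{j+1}P,\qquad\eta_j=2^{1-j/2}(2^jn)^{-(1-\delta)\beta/2}.
$$

**Step 2: chaining.** Consider all differences $h'-h''$ with $h'\in\Theta_j$, $h''\in\Theta_{j+1}$ and $\|h'-h''\|_*\le2\eta_j$. Apply Lemma A.1(a) with $u=2^j\log^2n$. For all these differences, all $j$ and all layouts $S$,
$$\|f_{S,h'-h''}\|_P\le C2^{j/2}\eta_j\log n,$$
except with probability at most
$$|\mathcal R|\sum_{j\ge0}\exp\big(2^jP(6-\log^2n)\big).$$
This tends to zero by (3).

Sum these bounds along successive approximations of $h$, which converge uniformly. For every $h\in\sqrt{2P}\,\mathcal U$ we find $h^0\in\Theta_0$ such that, for all $S$,
$$\|f_{S,h}-f_{S,h^0}\|_P\le Cn^{-(1-\delta)\beta/2}\log n\le r .$$
Thus every $S$ with $y^\top\mathbb K_S^{-1}y\le2P$ fits with an element of $\Theta_0$. Since $|\Theta_0|\le e^{2P}$, Proposition 3.3 and (9) show that, with probability tending to one, every such $S$ is near. ∎
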